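# Optimal Local Rates of Black-Box Interior-Point Methods for Barriers with Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov and Tunçel gave a polynomial-time path-following method of local order $3/2$ for conic problems with three properties: the barrier has negative curvature, the maximum is sharp, and $\nabla^2F_*(s)s_*$ is bounded on the central path. We determine the best worst-case rates of deterministic methods that see the cone only through a local barrier oracle. Let $L=\ln(1/\epsilon)$, where $\epsilon$ is the accuracy. With all three properties, $\log_2L+O(1)$ calls are necessary and sufficient, so the optimal order is $2$. With the first two, the answer is $(1+o(1))L/\ln L$. With negative curvature alone, it is $\Theta(L)$. If maximal feasible steps are also admitted as oracle calls, the middle answer drops to $\Theta(\ln L)$ and the other two do not change. The bounds are asymptotic, with problem-dependent remainders. The lower bounds use specially constructed smooth barriers for problems in at most three variables, and do not cover hyperbolic barriers.

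## 1 Introduction

**Motivation.** Polynomial-time interior-point methods can converge quadratically in Linear Programming [11, 17], and superlinearly in Semidefinite Programming under strict complementarity [10]. For semidefinite problems, higher-order predictors have recently been analyzed without strict complementarity, under a regularity condition on the predictor [12]. These results use the algebraic structure of the cone.

Nesterov and Tunçel [16] replaced this structure by one differential inequality, *negative curvature* of the barrier. It holds for hyperbolic barriers [8], and it also yields good primal-dual scalings [5]. Under two further assumptions, the method of [16] satisfies $\mu_{k+1}=O(\mu_k^{3/2})$. Each iteration computes a maximal feasible step, performs a line search, and recenters in a neighborhood that shrinks with $\mu_k$. We know of no better published rate in this generality, and of no lower bound for this class.

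This leaves three questions. How far can the exponent $3/2$ be raised? What remains when the two assumptions are dropped? What is gained from the maximal step? We answer them with matching upper and lower bounds for deterministic black-box methods (Theorem 1).

The main difficulty in the lower bounds is that negative curvature is fragile. Its defining inequality has cases of equality even for the standard barriers, so an arbitrarily small perturbation can destroy it. We build barriers with just enough slack, at every scale, to hide the solution. The upper bounds show that the resulting rates cannot be made slower.

Several of our tools have precedents. Resisting oracles go back to Nemirovski and Yudin [13]. Limits on the order of root-finding methods appear in [2], and a doubly logarithmic lower bound for second-order minimization in [1]. The ratio $L/\ln L$ occurs in Radzik's analysis of Newton's method for fractional optimization [7]. Our third family uses the idea of hiding a point in the hyperbolic plane [9], by means of local perturbations as in [4]. Merging the predictor and the corrector into one step is familiar from [6]. Section 5 borrows from Charisopoulos and Davis [3] the idea of locating a sharp solution from several independent linearizations.

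**Contents.** Section 2 describes the model and states the main result. Section 3 estimates the error of the predictor. Sections 4 and 5 present the methods without and with maximal steps. Section 6 describes the resisting oracle, and Section 7 constructs the barriers on which it acts. Section 8 discusses the scope of the results.

**Notation and generalities.** We write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices). The letters $c,C$ denote positive constants that may change from line to line.

Let $K^*$ be a regular cone, that is, closed, convex, pointed and with nonempty interior. Let $F_*$ be a $\nu$-normal barrier for $K^*$: a self-concordant barrier with $F_*(\tau s)=F_*(s)-\nu\ln\tau$. It has *negative curvature* if
$$\nabla^3F_*(s)[w,u,u]\le0\qquad\text{for all } s\in\operatorname{int}K^*,\ w\in K^*\text{ and all }u.$$
We consider the problem
$$f^*=\max\{\langle b,y\rangle:\ y\in Q\},\qquad Q=\{y\in\mathbb R^m:\ s(y)=s_0-A^*y\in K^*\}.\tag{1.1}$$
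We always assume that a point with $s(y)\in\operatorname{int}K^*$ is known, and that the optimal set is nonempty and bounded. Put $f(y)=F_*(s(y))$ and $\operatorname{gap}(y)=f^*-\langle b,y\rangle$. The primal and dual norms defined by $\nabla^2f(y)$ are both denoted by $\|\cdot\|_y$.

We need some standard facts [14, 15]. Let $y\in\operatorname{int}Q$. Then $\|\nabla f(y)\|_y\le\sqrt\nu$. If $\|h\|_y=r<1$, then $y+h\in\operatorname{int}Q$ and
$$(1-r)^2\nabla^2f(y)\preceq\nabla^2f(y+h)\preceq(1-r)^{-2}\nabla^2f(y).\tag{1.2}$$
For $u\in Q$,
$$\langle\nabla f(y),u-y\rangle\le\nu,\qquad \|u-y\|_y+\langle\nabla f(y),u-y\rangle\le\nu+\sqrt\nu.\tag{1.3}$$
Both inequalities follow from the recession inequality $\|s(u)\|_{s(y)}\le-\langle\nabla F_*(s(y)),s(u)\rangle$.

Let $z\in\partial Q$, $z+h\in\operatorname{int}Q$, and $\phi(\sigma)=f(z+\sigma h)$. Then $\phi''(\sigma)\ge\sigma^{-2}$. Together with (1.3), this gives
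$$\frac1\sigma-1-|\phi'(1)|\le-\phi'(\sigma)\le\frac\nu\sigma,\qquad 0<\sigma\le1.\tag{1.4}$$

The central path is defined by $\nabla f(y_\mu)=b/\mu$, and $s_\mu=s(y_\mu)$. We use the proximity measure, the neighborhood and the Newton point
$$\gamma(y,\mu)=\|\nabla f(y)-b/\mu\|_y,\qquad \mathcal N(\mu)=\{y\in\operatorname{int}Q:\ \gamma(y,\mu)\le\tfrac19\},$$
$$n(y,\mu)=y-[\nabla^2f(y)]^{-1}(\nabla f(y)-b/\mu).$$
If $\gamma=\gamma(y,\mu)<1$, then $n(y,\mu)\in\operatorname{int}Q$ and
$$\gamma(n(y,\mu),\mu)\le\gamma^2/(1-\gamma)^2.\tag{1.5}$$
Finally,
$$\operatorname{gap}(y)\le2\nu\mu,\qquad y\in\mathcal N(\mu).\tag{1.6}$$

## 2 Assumptions and oracles

The following two assumptions are those of [16]. The choice of norms affects only their constants.

**Assumption 1.** *There are $y_*\in Q$ and $\gamma_d>0$ such that $\operatorname{gap}(y)\ge\gamma_d|y-y_*|$ for all $y\in Q$.*

**Assumption 2.** *With $s_*=s(y_*)$, the vectors $\nabla^2F_*(s_\mu)s_*$, $0<\mu\le1$, are bounded.*

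A method knows $A$, $b$, $s_0$, $\nu$ and a strictly feasible point. It learns about the cone through calls of two kinds.

- A *barrier call* at $y$ reports whether $y\in\operatorname{int}Q$. If so, it returns the value and all derivatives of $f$ at $y$.
- A *step call* at $(y,d)$ reports whether $y\in\operatorname{int}Q$. If so, it returns $\bar\alpha(y,d)=\sup\{\alpha:\ y+\alpha d\in Q\}$.

Methods are deterministic, with unlimited memory and computation. After $k$ calls a method outputs a point $\hat y_k$. Let $N(\epsilon)$ be the least $k$ for which $\hat y_k\in Q$ and $\operatorname{gap}(\hat y_k)\le\epsilon$.

**Theorem 1.** *For problems (1.1) whose barrier has negative curvature, the optimal number of calls as $L=\ln(1/\epsilon)\to\infty$ is as follows.*

| Further assumptions | Barrier calls only | Barrier and step calls |
|---|---|---|
| None | $\Theta(L)$ | $\Theta(L)$ |
| Assumption 1 | $(1+o(1))\,L/\ln L$ | $\Theta(\ln L)$ |
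| Assumptions 1 and 2 | $\log_2L+O(1)$ | $\log_2L+O(1)$ |

*Each entry stands for two statements.*

1. *There is a method for which $N(\epsilon)$ is at most the entry on every problem of the class. The implied constants and the $o(1)$ term may depend on the problem. The method needs no derivatives beyond the Hessian. After initial centering, it takes $O(\sqrt\nu\ln(2\nu/\epsilon))$ iterations on every problem (1.1), with an absolute constant.*
2. *There is a family of problems in the class, with $m\le3$, with $C^\infty$ barriers, and with common $A,b,s_0,\nu$ and starting point, having the following property. For every method, the family contains a single problem on which $N(\epsilon)$ is at least the entry for all small $\epsilon$.*

The proof occupies Sections 3–7.

## 3 Accuracy of the prediction

In this section $F_*$ has negative curvature, and we translate so that $y_*=0$. The predictor of [16] is
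$$p(y)=y+[\nabla^2f(y)]^{-1}\nabla f(y).$$
As observed there, its error is governed by the function
$$\varphi(y)=-\langle\nabla F_*(s(y)),s_*\rangle=\nu+\langle\nabla f(y),y\rangle.$$
This function is nonnegative, and negative curvature makes it convex. Differentiating its two expressions gives
$$\nabla\varphi(y)=A\nabla^2F_*(s(y))s_*=\nabla^2f(y)\,p(y).\tag{3.1}$$
By (1.3),
$$\varphi(y)\le2\nu\qquad\text{if } y\in\operatorname{int}Q,\ 2y\in Q.\tag{3.2}$$

Let $\mathcal T=\bigcup_{t>0}t\operatorname{int}Q$. This is an open convex cone. If $\Omega\subset\mathcal T$ is compact, then $\mu\Omega\subset\operatorname{int}Q$ for all small $\mu>0$.

**Lemma 1.** *Let $\Omega\subset\mathcal T$ be compact. There are $\kappa,\bar\mu,C>0$ and a nonincreasing integrable function $\omega$ on $(0,\bar\mu]$ such that, for $d,d'\in\Omega$ and $\mu\le\bar\mu$,*
$$|\nabla\varphi(\mu d)|\le C\big(1+|\nabla\varphi(\kappa\mu d')|\big),\qquad|\nabla\varphi(\mu d)|\le\omega(\mu).\tag{3.3}$$

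**Proof.** Let $\Omega'\subset\mathcal T$ be any compact set. Choose $t,r>0$ so that the closed $2r$-neighborhood of $t\Omega'$ lies in $\operatorname{int}Q$, and let $M$ be the maximum of $\varphi$ there. For $y\in\operatorname{int}Q$ with $|y|\le r$, for $h\in\Omega'$ and for $|u|\le r$, convexity gives
$$\langle\nabla\varphi(y),th+u\rangle\le\varphi(y+th+u)-\varphi(y)\le M.$$
Hence
$$r|\nabla\varphi(y)|\le M-t\langle\nabla\varphi(y),h\rangle.\tag{3.4}$$

Take $\kappa$ so small that $\Omega'=\Omega-\kappa\Omega\subset\mathcal T$, and put $h=d-\kappa d'$. Monotonicity of $\nabla\varphi$ gives
$$-\langle\nabla\varphi(\mu d),h\rangle\le-\langle\nabla\varphi(\kappa\mu d'),h\rangle.$$
With (3.4), this proves the first inequality.

Now fix $d'$ and use (3.4) with $\Omega'=\{d'\}$ and $y=\kappa\mu d'$. We get
$$|\nabla\varphi(\kappa\mu d')|\le C\Big(C'-\frac{d}{d\mu}\varphi(\kappa\mu d')\Big).$$
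The right-hand side is nonincreasing in $\mu$ by convexity. It is integrable at zero by (3.2). $\square$

**Lemma 2.** *Let Assumption 1 hold.*

*(a) For $\mu\le1$ and $y\in\mathcal N(\mu)$, we have $|y|\le C\mu$, and the ball of radius $c\mu$ around $y$ lies in $\operatorname{int}Q$. In particular, all the sets $\mathcal N(\mu)/\mu$ with $\mu\le 1$ lie in one compact set $\Omega\subset\mathcal T$.*

*(b) As $\mu\to0$, the functions $d\mapsto\gamma(\mu d,\mu)$ converge to a continuous function, uniformly on compact subsets of $\mathcal T$.*

**Proof.** (a) The bound on $|y|$ follows from (1.6). Fix a ball $\mathcal B\subset Q$. For $u\in\mu\mathcal B\subset Q$,
$$\langle\nabla f(y),u-y\rangle\ge\tfrac1\mu\langle b,u-y\rangle-\tfrac19\|u-y\|_y\ge-C-\tfrac19\|u-y\|_y.$$
So $\|u-y\|_y\le C$ by (1.3). Taking differences of such points $u$, we get $\nabla^2f(y)\preceq C\mu^{-2}I$. The claim follows from (1.2).

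(b) Put $\Gamma_\mu(d)=\mu\nabla f(\mu d)$. By (3.1), $\partial\Gamma_\mu(d)/\partial\mu=\nabla\varphi(\mu d)$. Lemma 1 shows that $\Gamma_\mu$ converges uniformly on compact sets.

The Jacobian of $\Gamma_\mu$ is $H_\mu(d)=\mu^2\nabla^2f(\mu d)$. On compact sets these Jacobians are bounded, by (1.3) applied to $u=\mu d\pm\mu h$ with $|h|\le c$. They are then equicontinuous by (1.2). Every limit point of $H_\mu$ is the Jacobian of $\lim\Gamma_\mu$. Hence $H_\mu$ also converges uniformly on compact sets.

To see that the limit is nondegenerate, we argue as in [16]. If $\|h\|_y=1$ and $\langle b,h\rangle\ge0$, then $y+h\in Q$, and both $|y|$ and $|y+h|$ are at most $\operatorname{gap}(y)/\gamma_d$. Thus
$$[\nabla^2f(y)]^{-1}\preceq4\gamma_d^{-2}\operatorname{gap}(y)^2I.\tag{3.5}$$
It remains to note that $\gamma(\mu d,\mu)^2=\langle\Gamma_\mu(d)-b,\ H_\mu(d)^{-1}(\Gamma_\mu(d)-b)\rangle$. $\square$

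The next theorem shows that any good estimate of $y_*$ can be used without shrinking the neighborhood.

**Theorem 2.** *Let $F_*$ have negative curvature and let Assumption 1 hold. There are $C_0,\bar\mu>0$ and a nonincreasing integrable function $\omega$ on $(0,\bar\mu]$ such that the following holds for $\mu\le\bar\mu$ and $y\in\mathcal N(\mu)$.*

*(a) If $\theta\in(0,1]$ and a point $p$ satisfies $C_0|p-y_*|\le\theta\mu$, then*
$$(1-\theta)p+\theta\,n(y,\mu)\in\mathcal N(\theta\mu).$$

*(b) We have $|p(y)-y_*|\le\mu^2\omega(\mu)$. Under Assumption 2, $\omega$ can be taken constant.*

**Proof.** (a) Put $d=n(y,\mu)/\mu$. By (1.5), $\gamma(\mu d,\mu)\le\frac1{64}$, so $d\in\Omega$. The new point equals $\theta\mu(d+h)$, where $h=(1-\theta)p/(\theta\mu)$ and $|h|\le1/C_0$. Apply Lemma 2(b) on a compact neighborhood of $\Omega$. For large $C_0$ and small $\bar\mu$, it gives $\gamma(\theta\mu(d+h),\theta\mu)\le\frac19$.

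(b) By (3.1), (3.5) and (1.6), $|p(y)|\le C\mu^2|\nabla\varphi(y)|$. Apply Lemma 1 with $d=y/\mu$. Under Assumption 2, use the first inequality of (3.3) with $d'=y_{\kappa\mu}/(\kappa\mu)$. Its right-hand side is bounded, by (3.1). $\square$

## 4 A polynomial-time method of order two

The following method does not need to know which assumptions hold.

> **Method I (barrier calls only)**
>
> **1.** Set $\mu_0=M_0=1$. Find $y_0\in\mathcal N(1)$ by the damped Newton method.
>
> **2.** For $k\ge0$:
>
> a) Set $\theta_k=\min\{\frac1{k+2},\,M_k\mu_k\}$ and $\tilde y=(1-\theta_k)p(y_k)+\theta_kn(y_k,\mu_k)$.
>
> b) If $\tilde y\in\mathcal N(\theta_k\mu_k)$, *accept*: set $y_{k+1}=\tilde y$, $\mu_{k+1}=\theta_k\mu_k$, $M_{k+1}=M_k$.
>
> c) Otherwise *reject*: set $\mu_{k+1}=\mu_k/(1+\frac1{8\sqrt\nu})$, $y_{k+1}=n(y_k,\mu_{k+1})$, $M_{k+1}=\mu_k^{-2}$.

An accepted iteration costs one call and a rejected one costs two. The cost of Step 1 does not depend on $\epsilon$. The output is the latest iterate.

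**Theorem 3.** *On every problem (1.1), Method I satisfies $y_k\in\mathcal N(\mu_k)$ and*
$$\mu_{k+1}\le\mu_k\Big/\Big(1+\frac1{8\sqrt\nu}\Big).\tag{4.1}$$
*Suppose in addition that $F_*$ has negative curvature.*

*(a) Under Assumption 1, $N(\epsilon)\le(1+o(1))L/\ln L$.*

*(b) Under Assumptions 1 and 2, there is $M$ such that every sufficiently late iteration is accepted and satisfies $\mu_{k+1}\le M\mu_k^2$. Hence $N(\epsilon)\le\log_2L+O(1)$.*

**Proof.** In a rejected iteration,
$$\gamma(y_k,\mu_{k+1})\le\Big(1+\frac1{8\sqrt\nu}\Big)\frac19+\frac18\le\frac14.$$
So $y_{k+1}\in\mathcal N(\mu_{k+1})$ by (1.5). Since $\theta_k\le\frac12$, inequality (4.1) holds in both cases.

Now assume negative curvature and Assumption 1. By Theorem 2, for large $k$ a rejection implies
$$\theta_k<C_0\,\mu_k\,\omega(\mu_k).\tag{4.2}$$

(a) Let $\bar k$ be the first index with $2\nu\mu_{\bar k}\le\epsilon$. By (4.1) and monotonicity of $\omega$,
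$$\mu_k\omega(\mu_k)\le(1+8\sqrt\nu)\int_{\mu_{k+1}}^{\mu_k}\omega(\mu)\,d\mu.$$
Thus the right-hand sides of (4.2) are summable. Consider the rejections with $\theta_k=1/(k+2)$. The sum of $1/(k+2)$ over them is finite, so only $o(\bar k)$ of them precede $\bar k$.

In any other rejection, $M_k\mu_k<1$. This means $\mu_k<\mu_{k'}^2$, where $k'$ is the preceding rejection, if there is one. So $\ln(1/\mu_k)$ at least doubles from one such rejection to the next, and only $O(\ln L)$ of them precede $\bar k$.

Let $S$ be the number of accepted iterations among $0,\dots,\bar k-2$. Then $(S+1)!\le1/\mu_{\bar k-1}<2\nu/\epsilon$, so $S\le(1+o(1))L/\ln L$. Both $\bar k$ and the number of calls are at most $S+o(\bar k)+O(\ln L)$. The claim follows from (1.6).

(b) Now $\omega$ is constant. If there were infinitely many rejections, then $M_k\to\infty$. Also $(k+2)\mu_k\to0$ by (4.1). Hence $\theta_k/\mu_k\to\infty$, which contradicts (4.2). So the rejections stop, and $M_k$ is eventually constant. $\square$

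## 5 Using maximal steps

Without Assumption 2, the barrier may approach its limiting shape very slowly. The boundary of $Q$, however, must approach its tangent cone at a power rate.

**Theorem 4.** *Let $F_*$ have negative curvature, let $y_*\in\partial Q$, and put $\alpha=1/(14\nu\ln(8\nu))$. Then, for all $y\in Q$ near $y_*$,*
$$\operatorname{dist}(2y-y_*,Q)\le C|y-y_*|^{1+\alpha}.$$

**Proof.** Let $y_*=0$, define $\varphi$ as in Section 3, and fix $e\in\operatorname{int}Q$. The function
$$\psi(y)=\min\{\sigma\in\mathbb R:\ y+\sigma e\in Q\}$$
is finite, convex and Lipschitz near $0$, and $\psi(0)=0$. For a unit vector $d$, the slope $\sigma(t)=\psi(td)/t$ is bounded and nondecreasing for small $t>0$.

Put $\lambda_0=1/(8\nu)$ and fix an integer $J\ge2(7\nu)^2+1$. We claim that there is $\bar t>0$, independent of $d$, such that
$$\sigma(t)-\sigma(\lambda_0^Jt)\le7\nu\,[\sigma(t)-\sigma(\lambda_0t)],\qquad0<t\le\bar t.\tag{5.1}$$

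Put $z=td+\psi(td)e\in\partial Q$ and $h(\lambda)=t[\sigma(t)-\sigma(\lambda t)]$. Then $|z|\le Ct$, $0\le h(\lambda)\le Ct$, and
$$\lambda z-\lambda h(\lambda)e\in\partial Q,\qquad0<\lambda<1.$$
If $h$ vanishes at one point of $(0,1)$, then by convexity $\psi$ is linear on $[0,td]$, and (5.1) is trivial. Otherwise $\lambda z\in\operatorname{int}Q$ for all $\lambda\in(0,1)$. Define
$$z'=z+7h(\lambda_0)e,\qquad\Delta(\lambda)=f(\lambda z)-f(\lambda z').$$
Integrating (1.4) in the direction $e$, we get, for small $t$,
$$\Delta(\lambda_0)\ge\ln8-Ct\ge2,\qquad\Delta(\lambda)\le7\nu\,h(\lambda_0)/h(\lambda).\tag{5.2}$$

Let $\varphi_0=\liminf_{y\to0}\varphi(y)$. For $\lambda\le\frac12$, convexity and (3.2) give
$$\varphi(\lambda z)\le(1-2\lambda)\varphi_0+2\lambda\varphi(z/2)\le\varphi_0+4\nu\lambda.$$
Put $\rho=1/(2J\ln(8\nu))$. If $\bar t$ is small, then $\varphi(\lambda z')\ge\varphi_0-\rho$. Therefore
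$$\lambda\Delta'(\lambda)=\varphi(\lambda z)-\varphi(\lambda z')\le4\nu\lambda+\rho.$$
Integration gives $\Delta(\lambda_0)-\Delta(\lambda_0^J)\le\frac12+\frac12$. So $\Delta(\lambda_0^J)\ge1$, and (5.2) yields (5.1).

Now put $x_k=\sigma(\lambda_0^k\bar t)-\sigma(\lambda_0^{k+1}\bar t)\ge0$ and $S_k=x_k+\dots+x_{k+J-1}$. Inequality (5.1) says that $S_k\le7\nu x_k$. For $k<j<k+J$ we have $x_{k+J}\le S_j\le7\nu x_j$. Averaging over these $j$ gives
$$x_{k+J}\le\frac{7\nu}{J-1}S_k\le\frac{S_k}{14\nu}.$$
Hence
$$S_{k+1}=S_k-x_k+x_{k+J}\le\Big(1-\frac1{14\nu}\Big)S_k\le\lambda_0^{\alpha}S_k.$$
Summing, we obtain $\sigma(t)-\sigma(0+)\le Ct^\alpha$, uniformly in $d$.

If $y=td\in Q$, then $\sigma(0+)\le\sigma(t)\le0$. So $\psi(2y)\le Ct^{1+\alpha}$, and the point $2y+\max\{\psi(2y),0\}\,e$ lies in $Q$. $\square$

This suggests predicting $y_*$ as the intersection of $m$ almost supporting hyperplanes. Let $y\in\mathcal N(\mu)$ with $\mu\le1$. For $i=1,\dots,m$, choose a unit vector $d_i$ orthogonal to $h_1,\dots,h_{i-1}$ with $\langle b,d_i\rangle\ge0$, and compute
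$$z_i=y+(1-\mu)\,\bar\alpha(y,d_i)\,d_i,\qquad h_i=\nabla f(z_i)/|\nabla f(z_i)|.$$
Let $\hat p(y,\mu)$ be the solution of the system $\langle h_i,\hat p-z_i\rangle=0$, $i=1,\dots,m$.

> **Method II (barrier and step calls)**
>
> Run Method I with $\hat p(y_k,\mu_k)$ in place of $p(y_k)$, and with $\theta_k=\min\{\frac12,\mu_k^{\alpha/2}\}$. If $\hat p$ is not uniquely defined, reject.

An iteration costs at most $2m+2$ calls, and (4.1) still holds on every problem.

**Theorem 5.** *Let $F_*$ have negative curvature and let Assumption 1 hold. Then Method II satisfies $\mu_{k+1}=\mu_k^{1+\alpha/2}$ for all large $k$. Hence $N(\epsilon)=O(\ln L)$.*

**Proof.** Let $y_*=0$ and let $\mu$ be small. By Assumption 1, $\bar\alpha(y,d_i)\le C\mu$ and $|z_i|\le C\mu$. By Lemma 2(a) and (1.3), $|\nabla f(y)|\le C/\mu$. Inequality (1.4) with $\sigma=\mu$ now gives
$$\bar\alpha(y,d_i)\langle\nabla f(z_i),d_i\rangle\ge1/\mu-C.$$
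So $|\nabla f(z_i)|\ge c/\mu^2$, and (1.3) implies
$$\langle h_i,u-z_i\rangle\le C\mu^2,\qquad u\in Q.\tag{5.3}$$

Take first $u=0$, and then the point of $Q$ nearest to $2z_i$. By Theorem 4, we get $|\langle h_i,z_i\rangle|\le C\mu^{1+\alpha}$.

Next take $u=y+c\mu h_i$, which is feasible by Lemma 2(a). This gives $\langle h_i,d_i\rangle\ge c$. Thus each unit vector $h_i$ is at distance at least $c$ from the span of its predecessors, and the matrix with rows $h_i$ has a bounded inverse.

Therefore $|\hat p|\le C\mu^{1+\alpha}$. By Theorem 2(a), the iteration is accepted. $\square$

Theorems 3 and 5 prove all the upper bounds in Theorem 1.

## 6 Hiding the solution

We construct one family for each $m=1,2,3$. At distance $r$ from the solution, the barrier will reveal the position of the solution only up to about $r\vartheta(r)$. The *tolerance* $\vartheta=\vartheta_m$ is
$$\vartheta_1(r)=\frac1{\ln\frac1r\,(\ln\ln\frac1r)^2},\qquad\vartheta_2(r)=\frac r{(\ln\frac1r)^2},\qquad\vartheta_3(r)=1$$
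for $r\le\exp(-3)$, continued by a constant for larger $r$. Each tolerance is nondecreasing, is at most $1$, and satisfies $\vartheta(2r)\le C\vartheta(r)$.

Let $\delta\le10^{-3}$ be a small positive number, to be chosen last. Fix vectors $v_1,\dots,v_4$ of norm at most $100$. For a sequence $(i_k)_{k\ge0}$ with values in $\{1,2,3,4\}$, put
$$r_0=\delta,\quad r_{k+1}=\delta\,\vartheta(r_k)\,r_k,\qquad a_0=0,\quad a_{k+1}=a_k+r_{k+1}v_{i_k}.$$
The limit $a_*=\lim a_k$ exists, and $|a_*-a_k|\le r_k/4$. From now on, the constants $c,C$ depend neither on $\delta$ nor on the sequence.

Let $\Pi$ be a linear map of norm at most $1$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Define the *apparent center*
$$a(X)=\sum_{k\ge0}(a_{k+1}-a_k)\,\zeta\big(|X-\Pi a_k|/r_k\big).$$

**Lemma 3.** *On the set $|X-\Pi a_k|>r_k$, the function $a(\cdot)$ depends only on $i_0,\dots,i_{k-1}$. It is smooth where $t=|X-\Pi a_*|>0$, and there*
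$$|\nabla^j(a(X)-a_*)|\le C\delta\,\vartheta(t)\,t^{1-j},\qquad j=0,1,2,3.\tag{6.1}$$

**Proof.** The balls $|X-\Pi a_k|\le r_k$ are nested, which gives the first claim. Next,
$$a_*-a(X)=\sum_{k\ge0}(a_{k+1}-a_k)\big[1-\zeta(|X-\Pi a_k|/r_k)\big].$$
The $j$th derivative of the $k$th term is at most $C\delta\vartheta(r_k)r_k^{1-j}$. This term vanishes near $X$ unless $r_k\le4t$. Its derivatives of positive order vanish unless also $r_k\ge t/2$. Since the $r_k$ decrease at least geometrically, (6.1) follows. $\square$

Suppose that a problem is assigned to each sequence $(i_k)$, and that a closed *window* $W_k\subset\mathbb R^m$ is assigned to each initial segment $(i_0,\dots,i_{k-1})$. We need the following properties.

- **(W1)** The set $Q\setminus W_k$, and the function $f$ on its interior, depend only on the initial segment.
- **(W2)** For each initial segment, the four possible windows $W_{k+1}$ are disjoint.
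- **(W3)** No line meets three of these four windows.

**Lemma 4.** *Under (W1) and (W2), for every method using barrier calls there is a sequence whose problem satisfies $\hat y_k\notin W_{k+1}$ for all $k$. If (W3) also holds, the same is true for methods using both kinds of calls.*

**Proof.** Suppose that $i_0,\dots,i_{k-1}$ have been chosen, and that the first $k$ answers are the same for all continuations. Then $\hat y_k$ and the next call are determined.

The point $\hat y_k$ lies in at most one of the four windows. The point of a barrier call, or the line of a step call, meets at most two. Choose $i_k$ so that $W_{k+1}$ avoids both. Since $W_{k+1}$ is closed, (W1) shows that the next answer is the same for all continuations. $\square$

**Lemma 5.** *Put $\ell_k=\ln(1/r_k)$. For fixed $\delta$ and for $m=1,2,3$ respectively,*
$$\ell_k\le(1+o(1))\,k\ln k,\qquad\ell_k=O(2^k),\qquad\ell_k=O(k).$$

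**Proof.** For $m=1$, we have $\ell_{k+1}=\ell_k+\ln\ell_k+2\ln\ln\ell_k+\ell_0$. This gives first $\ell_k=O(k^2)$, then $\ell_k=O(k\ln k)$, and then $\ell_{k+1}-\ell_k\le(1+o(1))\ln k$.

For $m=2$, we have $\ell_{k+1}=2\ell_k+2\ln\ell_k+\ell_0\le5\ell_k$. So $\ln\ell_k=O(k)$, and the increments of $2^{-k}\ell_k$ are summable.

For $m=3$, we have $\ell_k=(k+1)\ell_0$. $\square$

## 7 Three families of barriers

In all three families, $\langle b,y\rangle=-y_1$ and $s(y)=(1,y)$, up to the arrangement of coordinates. We repeatedly use the following observation. If $|\nabla^3F[u,u,u]|\le C(\nabla^2F[u,u])^{3/2}$, then $C_1F$ is self-concordant for $C_1\ge C^2/4$. This scaling preserves negative curvature.

### 7.1 An interval

Let $\vartheta$ be $\vartheta_1$ or $\vartheta_2$. Then $\Lambda=\int_0^1\vartheta(r)\,dr/r$ is finite. Define
$$\chi_0(t)=-\ln t-\int_0^1\ln(t+r)\,\vartheta(r)\frac{dr}r.$$
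The integral represents a continuum of redundant constraints. They supply the slack in the curvature inequality.

Let $T(t)$ be a smooth function satisfying
$$|(T(t)-t)^{(j)}|\le C\delta\,\vartheta(t)\,t^{1-j},\qquad j=0,1,2,3.\tag{7.1}$$
Put $\chi=\chi_0\circ T$ and
$$F_0(\tau,t)=-\ln\tau-\ln t,\qquad F_1(\tau,t)=\chi(t/\tau)-(2+\Lambda)\ln\tau.$$

**Lemma 6.** *Let $\delta$ be small. At points with $0<t\le\tau/2$, for all $w\in\mathbb R^2_+$ and all $u$,*
$$\nabla^3F_1[w,u,u]\le\nabla^3F_0[w,u,u],\qquad\nabla^2F_1\succeq\nabla^2F_0,$$
$$|\nabla^3F_1[u,u,u]|\le C(\nabla^2F_0[u,u])^{3/2}.$$

**Proof.** We have $|\chi_0^{(j)}(t)|\le Ct^{-j}$ for $1\le j\le4$. By the chain rule, $\pi=\chi-\chi_0$ satisfies
$$|\pi^{(j)}(t)|\le C\delta\,\vartheta(t)\,t^{-j},\qquad j=1,2,3.\tag{7.2}$$
Moreover,
$$F_1-F_0=-\int_0^1\ln(t+r\tau)\,\vartheta(r)\frac{dr}r+\pi(t/\tau).$$
By homogeneity, let $\tau=1$. Write $w=(w_1,tw_2)$ and $u=(u_1,tu_2)$. The contribution of the integral term to $\nabla^3(F_1-F_0)[w,u,u]$ is
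$$-2\int_0^1\frac{(rw_1+tw_2)(ru_1+tu_2)^2}{(r+t)^3}\,\vartheta(r)\frac{dr}r\le-c\,\vartheta(t)(w_1+w_2)(u_1^2+u_2^2),$$
where we kept only $r\in[t,2t]$. By (7.2), the contribution of $\pi$ is at most $C\delta\vartheta(t)(w_1+w_2)(u_1^2+u_2^2)$. This proves the first inequality.

The second is the case $w=(\tau,t)$, by logarithmic homogeneity. The third follows from (7.2) and from $|ru_1+tu_2|/(r+t)\le(u_1^2+u_2^2)^{1/2}$. $\square$

Fix $t_0=\exp(-30)$ and require $\delta\le t_0/4$. For $m=1$, take $v_i=3i$ and let $\Pi$ be the identity. Define
$$Q=[a_*,t_0],\qquad f(y)=C_1\big[\chi_0(y-a(y))-\ln(t_0-y)\big].$$

**Theorem 6.** *For large $C_1$ and small $\delta$, these problems have normal barriers with negative curvature and satisfy Assumption 1. Every method using barrier calls has $N(\epsilon)\ge(1-o(1))L/\ln L$ on one of them.*

**Proof.** Put $t=y-a_*$. By Lemma 3, $T=y-a(y)$ satisfies (7.1). On the cone over $Q$ we take
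$$F_*(\tau,y)=C_1\big[F_1(\tau,y-a_*\tau)-\ln(t_0\tau-y)\big].$$
By Lemma 6, this is a normal barrier with negative curvature. Assumption 1 holds with $\gamma_d=1$.

The windows $W_k=[a_k-r_k,a_k+r_k]$ satisfy (W1) and (W2). On $Q\setminus W_k$ the gap is at least $\frac34r_k$. For the problem given by Lemma 4, $N(\epsilon)=k$ therefore implies $\ell_{k+1}\ge L-C$. Apply Lemma 5. $\square$

**Remark 1.** Take instead $\vartheta=1$ and $\chi_0=-\ln t$. By (7.2), the same formula still gives normal barriers for small $\delta$, and the lower bound becomes $\Omega(L)$. So negative curvature cannot be dropped from Theorem 3(a).

### 7.2 A curved wedge

A single step call solves any one-dimensional problem. To resist step calls we must also perturb the boundary. The next lemma controls the effect of a curved constraint. Its second part is the compatibility argument of [15].

**Lemma 7.** *Let $g$ be smooth, convex and positively homogeneous of degree one on an open convex cone. Put $q(z_0,z)=z_0-g(z)$ and $\Phi=-\ln q$. Let $\bar z=(z_0,z)$ and $\bar w=(w_0,w)$ be points where $q>0$, let $\bar u=(u_0,u)$ be any direction, and put $G=\nabla^2g(z)$.*

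*(a) Suppose that $D=g(w)-\langle\nabla g(z),w\rangle$ and $G[u,u]$ are positive. Then*
$$\nabla^3\Phi(\bar z)[\bar w,\bar u,\bar u]\le\Xi:=\frac{\max\{P,0\}^2}{4D\,G[u,u]},\qquad P=\nabla^3g(z)[w,u,u]+\frac{G[w,u]^2}{2D}.$$

*(b) If $|\nabla^3g(z)[u,u,u]|\le C\|u\|\,G[u,u]$ for some norm, then*
$$|\nabla^3\Phi(\bar z)[\bar u,\bar u,\bar u]|\le(C+5)\big(\nabla^2\Phi(\bar z)[\bar u,\bar u]+\|u\|^2\big)^{3/2}.$$

**Proof.** Evaluate $q$ and $\nabla q$ at $\bar z$. Put $U=\langle\nabla q,\bar u\rangle/q$, $V=G[u,u]/q$ and $\bar D=\langle\nabla q,\bar w\rangle\ge D$. Direct differentiation gives
$$q\,\nabla^3\Phi[\bar w,\bar u,\bar u]=\nabla^3g[w,u,u]-\bar DV-2U\,G[w,u]-2\bar DU^2.$$
Replace $\bar D$ by $D$ and maximize over $U$. We get
$$\nabla^3\Phi[\bar w,\bar u,\bar u]\le P/q-D\,G[u,u]/q^2\le\Xi.$$
For (b), note that $\nabla^2\Phi[\bar u,\bar u]=U^2+V$ and $\nabla^3\Phi[\bar u,\bar u,\bar u]=\nabla^3g[u,u,u]/q-3UV-2U^3$. $\square$

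For $m=2$, take the four vectors $v_i=(\pm20,\pm20)$. Write $a=(a^1,a^2)$ and let $\Pi a=a^1$, so that the apparent center is a function of $y_1$. Define $g_0$ on $[0,1)$ by
$$g_0(0)=g_0'(0)=0,\qquad g_0''(t)=1+1/\ln\tfrac1t.$$
Put
$$T=y_1-a^1(y_1),\qquad q_\pm=T-g_0(T)\pm\big(y_2-a^2(y_1)\big).$$
Let $Q$ be the closure of $\{a_*^1<y_1<t_0,\ q_+>0,\ q_->0\}$, and let
$$f=C_1\big[-\ln q_+-\ln q_-+C_2\,\chi_0(T)-\ln(t_0-y_1)\big].$$

**Theorem 7.** *For suitable $C_1,C_2$ and small $\delta$, these problems have normal barriers with negative curvature and satisfy Assumptions 1 and 2. Every method using barrier and step calls has $N(\epsilon)\ge\log_2L-O(1)$ on one of them.*

**Proof.** *The boundary.* In the coordinates $(t,x)=y-a_*$, we have $0\le t\le2t_0$ on $Q$, and
$$q_\pm=t\pm x-g_\pm(t),\qquad g_\pm=g_0(T)+t-T\pm\big(a^2(y_1)-a_*^2\big).$$
Let $g$ be either of $g_\pm$, and put $\kappa(t)=(\ln\frac1t)^{-2}=t\,g_0'''(t)$. By (6.1) and the chain rule, $|(g-g_0)^{(j)}|\le C\delta\kappa(t)t^{2-j}$ for $0\le j\le3$. Hence, for small $\delta$ and $0<t\le2t_0$,
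$$g(0)=g'(0)=0,\qquad1\le g''\le1.05,\qquad0.9\,\kappa(t)\le\frac{t\,g'''(t)}{g''(t)}\le1.1\,\kappa(t).\tag{7.3}$$
In particular, $Q$ is convex and $|x|\le t=\operatorname{gap}(y)$ on $Q$. So Assumption 1 holds with $y_*=a_*$.

On the cone over $Q$ we take
$$F_*=C_1\big[\Phi_++\Phi_-+C_2F_1(\tau,t)-\ln(t_0\tau-y_1)\big],\qquad\Phi_\pm=-\ln\big(t\pm x-\tau g_\pm(t/\tau)\big),$$
where now $(t,x)=y-\tau a_*$.

*Negative curvature.* Apply Lemma 7 to the function $\tau g(t/\tau)$. By homogeneity and continuity, it suffices to consider
$$z=(1,t),\qquad w=(1,\bar t),\qquad u=\beta z+(0,\xi),$$
with $0<\bar t\le2t_0$, $\bar t\ne t$ and $\xi\ne0$. Below, derivatives of $g$ without an argument are taken at $t$. We have
$$G[u,u]=g''\xi^2,\qquad G[w,u]=g''(\bar t-t)\xi,$$
$$D=\tfrac12(\bar t-t)^2E,\qquad E=\int_0^12\sigma\,g''\big(\bar t+\sigma(t-\bar t)\big)\,d\sigma\in[1,1.05].$$
Computing the third derivative, we get
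$$P=-g''\xi^2R-2\beta g''\cdot(\bar t-t)\,\xi,\qquad R=1+(t-\bar t)\frac{g'''}{g''}-\frac{g''}E.$$

Suppose first that $\bar t\le t/4$, and put $\kappa=\kappa(t)$. Since $\kappa(\cdot)$ is increasing, (7.3) gives $g''(r)\ge g''(t)(r/t)^{1.1\kappa}$ for $r\le t$. As $\bar t+\sigma(t-\bar t)\ge\sigma t$, it follows that $g''/E\le1+0.55\kappa$. Therefore
$$R\ge\tfrac34\cdot0.9\,\kappa-0.55\,\kappa>0,$$
and so $\Xi\le C\beta^2$.

Suppose now that $\bar t>t/4$. Then $|g'''|\le C/t$ between $t$ and $\bar t$. Hence $|R|\le C|\bar t-t|/t$ and $\Xi\le C(\beta^2+\xi^2/t^2)$.

On the other hand,
$$-\nabla^3F_0(z)[w,u,u]=2\beta^2+2(\bar t/t)(\beta+\xi/t)^2.$$
In both cases $\Xi\le-C\,\nabla^3F_0(z)[w,u,u]$. By Lemma 6, $F_*$ has negative curvature if $C_2$ is large.

*Self-concordance.* The third derivative of $\tau g(t/\tau)$ along $u$ is $g'''\xi^3-3\beta g''\xi^2$. So Lemma 7(b) applies with the local norm of $F_0$. Together with Lemma 6, it shows that $F_*$ is a normal barrier for large $C_1$.

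*Assumption 2.* In the coordinates $(\tau,t,x)$ we have $s_*=(1,0,0)$. Thus $\nabla^2F_*\,s_*$ is the gradient of $\partial F_*/\partial\tau$, a homogeneous function of degree $-1$. By Euler's identity, it suffices to bound this function and its derivatives in $t$ and $x$ at the points of the central path.

The term $-\ln(t_0\tau-y_1)$ causes no difficulty, because $y_1$ stays away from $t_0$ for $\mu\le1$. At $\tau=1$, the other terms contribute
$$-C_1\Big[\sum_\pm\frac{tg_\pm'-g_\pm}{q_\pm}+C_2\big(2+\Lambda+t\chi'(t)\big)\Big].$$
On the central path $\partial f/\partial y_2=0$, so $q_+=q_-=T-g_0(T)\ge t/2$. By (7.3), the two fractions and their gradients are bounded there. The function $t\chi'$ is bounded, and by (7.2),
$$|(t\chi')'|\le\int_0^1\frac{\vartheta_2(r)}{r^2}\,dr+C\delta\,\frac{\vartheta_2(t)}t\le C.$$
So Assumption 2 holds.

*The windows.* Put $W_k=\{|y_1-a_k^1|\le r_k,\ |y_2-a_k^2|\le2r_k\}$. Since $|x|\le t$ on $Q$ and $|a_*-a_k|\le r_k/4$,
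$$Q\setminus W_k=Q\cap\{y_1>a_k^1+r_k\}.$$
This gives (W1), and the gap on this set is at least $\frac34r_k$.

The four windows $W_{k+1}$ lie in discs of radius $3r_{k+1}$ around the vertices of a square of side $40r_{k+1}$. This gives (W2) and (W3). Lemmas 4 and 5 complete the proof. $\square$

### 7.3 An epigraph over the semidefinite cone

For $m=3$, take $v_i=3i\in\mathbb R$ and $\Pi a=(a,0)\in\mathbb R^2$. To a positive definite $2\times2$ matrix $Z$ we attach the point
$$X=(X_1,X_2)=\big(Z_{12},\ \sqrt{\det Z}\,\big)/Z_{11}$$
of the upper half-plane. Define
$$g(Z)=Z_{11}\,\frac{\big[(X_1-a(X))^2+X_2^2\big]^5}{X_2^4}.$$
Let $K^*$ be the closure of $\{(z_0,Z):\ Z\succ0,\ z_0>g(Z)\}$, and put
$$F_*=C_1\big[-\ln(z_0-g(Z))-C_2\ln\det Z\big],\qquad s(y)=\left(y_1,\begin{pmatrix}1&y_2\\y_2&y_3\end{pmatrix}\right).$$

**Theorem 8.** *For suitable $C_1,C_2$ and small $\delta$, the cone $K^*$ is regular and $F_*$ is a normal barrier with negative curvature. Each of these problems has a unique solution. Every method using barrier and step calls has $N(\epsilon)=\Omega(L)$ on one of them.*

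**Proof.** *Normalization.* Put $t=|X-(a_*,0)|\ge X_2$ and
$$l(Z)=a_*^2Z_{11}-2a_*Z_{12}+Z_{22}=Z_{11}t^2.$$
Then
$$g=\exp(\eta)\,\frac{l(Z)^5}{(\det Z)^2},\qquad\eta=5\ln\frac{(X_1-a(X))^2+X_2^2}{t^2}.$$
By (6.1), $|\nabla_X^j\eta|\le C\delta X_2^{-j}$ for $0\le j\le3$.

Fix a point $Z$. Congruence by its lower triangular Cholesky factor maps $I$ to $Z$. On the half-plane it acts by $Y\mapsto(X_1+X_2Y_1,\,X_2Y_2)$, so it preserves the bounds on $\eta$. A further orthogonal congruence fixes $I$ and turns $l$ into a multiple of the $(1,1)$ entry. Congruences change $\ln\det$ by a constant, and $\Xi$ does not change when $g$ is multiplied by a positive number.

We may therefore work at the point $I$, with
$$g(Z)=\exp(\eta(Z))\,Z_{11}^5/(\det Z)^2.$$
Here $\eta$ is homogeneous of degree zero, and $|\eta|\le C\delta$ everywhere. Its first three derivatives are at most $C\delta$ on the ball $|Z-I|\le\frac12$.

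*Convexity and self-concordance.* For $\eta=0$, the Hessian at $I$ is
$$G[u,u]=6(u_{11}-u_{22})^2+4u_{12}^2.$$
Write $u=\beta I+u^\circ$ with $\operatorname{tr}u^\circ=0$. For every $\eta$, homogeneity gives $G[I,\cdot]=0$ and $\nabla^3g(I)[I]=-G$. Hence, for small $\delta$,
$$G[u,u]\ge c|u^\circ|^2,\quad|\nabla^3g[h,u,u]|\le C|h|\,|u|\,|u^\circ|,\quad|\nabla^3g[u,u,u]|\le C|u|\,G[u,u].\tag{7.4}$$
So $g$ is convex. Since $g>0$, the cone $K^*$ is regular. By Lemma 7(b), $F_*$ is a normal barrier for $C_2\ge1$ and large $C_1$.

*Negative curvature.* By Lemma 7(a), it suffices to prove
$$\Xi\le CS,\qquad S=-\nabla^3(-\ln\det)(I)[w,u,u]=2\operatorname{tr}(wu^2).\tag{7.5}$$
By homogeneity and continuity, we may assume that $|u|=1$, $u^\circ\ne0$, and $w=I+w^\circ\succ0$ with $\operatorname{tr}w^\circ=0$ and $w^\circ\ne0$. In particular, $|w^\circ|\le\sqrt2$.

For small $|w^\circ|$, Taylor's formula gives $2D=G[w^\circ,w^\circ](1+O(|w^\circ|))$. For the other $w$, convexity gives $D\ge c$. So in all cases
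$$D\ge c|w^\circ|^2,\qquad G[w^\circ,w^\circ]/(2D)\le1+C|w^\circ|.$$
By the Cauchy–Schwarz inequality and (7.4),
$$P\le-G[u,u]+\nabla^3g[w^\circ,u,u]+(1+C|w^\circ|)\,G[u,u]\le C|w^\circ|\,|u^\circ|.$$
Hence
$$\Xi\le C|w^\circ|^2/D\le C/(1+D).\tag{7.6}$$

Put $\hat w=\operatorname{diag}(0,2)$ and $\hat u=\operatorname{diag}(1,0)$. We distinguish three cases.

1. *The point $w$ is near $\hat w$, and $u$ is near $\pm\hat u$.* Since $g(w)>0$, we have $D\ge-\langle\nabla g(I),w\rangle$. For $\eta=0$, the restriction of $g$ to diagonal matrices is $Z_{11}^3/Z_{22}^2$. This gives
$$-\langle\nabla g,\hat w\rangle=4,\qquad G[\hat w,\hat u]=-12,\qquad\nabla^3g[\hat w,\hat u,\hat u]=-24.$$
The resulting upper bound for $P$ is $-24+144/8=-6$. By continuity there is $\rho>0$ such that $P<0$ whenever $|w-\hat w|\le\rho$, $\min_\pm|u\pm\hat u|\le\rho$ and $\delta\le\rho$. Then $\Xi=0$.

2. *The point $w$ is near $\hat w$, and $\min_\pm|u\pm\hat u|\ge\rho$.* On the unit sphere, $\operatorname{tr}(\hat wu^2)=2(u_{12}^2+u_{22}^2)$ vanishes only at $\pm\hat u$. So there is $\rho'\in(0,\rho]$ such that $S\ge c$ for $|w-\hat w|\le\rho'$. Then (7.5) follows from (7.6).

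3. *We have $|w-\hat w|\ge\rho'$.* The only positive semidefinite matrix of trace $2$ with zero $(1,1)$ entry is $\hat w$. Hence $w_{11}\ge c$. Let $\sigma\le1$ be the smallest eigenvalue of $w$. Then $g(w)\ge c/\sigma^2$, while $g(w)\le D+C$. By (7.6), $\Xi\le C\sigma^2$. Since $S\ge2\sigma$, we get (7.5).

Thus $F_*$ has negative curvature for large $C_2$.

*The windows.* Return to the original coordinates. On $\operatorname{int}Q$ we have $y_1>g\ge c\,t^{10}/X_2^4\ge c\,t^6$. On the other hand, $g\to0$ when $X_1=a_*$ and $X_2\to0$. So $f^*=0$, the unique solution is $(0,a_*,a_*^2)$, and $\operatorname{gap}(y)\ge c\,t^6$ on $Q$. Put
$$W_k=\{y:\ y_3\ge y_2^2,\ \ y_3-2a_ky_2+a_k^2\le r_k^2\}.$$
The last inequality says that $|X-\Pi a_k|\le r_k$. So (W1) and (W2) hold, and the gap on $Q\setminus W_k$ is at least $c\,r_k^6$.

To check (W3), project a line onto the $(y_2,y_3)$-plane and intersect the image with $\{y_3\ge y_2^2\}$. If the intersection is nonempty, it is a point, a segment or a vertical half-line. Each function $y_3-2ay_2+a^2$ attains its minimum over this set at an endpoint. So the projection of every window met by the line contains an endpoint. There are at most two endpoints, and the four projections are disjoint. This proves (W3).

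For the problem given by Lemma 4, $N(\epsilon)=k$ implies $6\ell_{k+1}\ge L-C$. Apply Lemma 5. $\square$

Within each family, $\nu$ does not depend on the sequence. The points $t_0/2$, $(t_0/2,0)$ and $(2,0,1)$ are common starting points for $m=1,2,3$ respectively. Theorem 8 gives the lower bounds in the first row of the table. Theorem 6 gives the first entry of the second row, and Theorem 7 gives the remaining three. This completes the proof of Theorem 1.

## 8 Discussion

Under the hypotheses of [16], the order $3/2$ can be raised to $2$, with a fixed neighborhood and eventually one barrier evaluation per iteration. No deterministic black-box method can guarantee a higher order per call. Higher derivatives, memory and exact maximal steps do not change this.

Theorem 1 also separates the roles of the two assumptions. Given negative curvature, sharpness alone suffices to beat every linear rate. With barrier calls only, the best guaranteed error after $k$ calls is then $k^{-(1+o(1))k}$, which is slower than every order above one. Either Assumption 2 or access to exact maximal steps restores a doubly logarithmic number of calls. In particular, Assumption 2 does not follow from the other two hypotheses.

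Our hard barriers are not analytic. The lower bounds therefore show the limits of what can be deduced from negative curvature, and they say nothing about methods that exploit a hyperbolic polynomial or explicit semidefinite data.

Two questions remain open. We have not determined the complexity when Assumption 2 holds without Assumption 1. Also, in the entry $\Theta(\ln L)$, Method II has a leading constant of order $m\nu\ln(8\nu)$, while the constant in our lower bound is absolute. *Must this constant grow with the dimension or with the barrier parameter?*
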